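# A Sharp Dissipation Threshold for Auxiliary Network-Enabled Resilient Control Under Bounded Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much protection an auxiliary layer with given stable dynamics $\dot z=-Hz$ can offer against bounded false data injection. The couplings to the control layer may be nonlinear, time-varying and of any gain, provided they are continuously differentiable in the state. The threshold for resilience involves the layer only through $\operatorname{tr}H$, which is compared with an isoperimetric constant of the tolerance set. Below the threshold, one memoryless attack expels the error from any given compact part of that set, for all couplings and almost every initial state with a bounded solution. Above it, time-periodic local couplings confine the error in a prescribed time from any given bounded set of initial states, and retain exact convergence without attack. This second statement assumes a convex tolerance set, an error of dimension at least three, and an equilibrium at which the nominal dynamics do not expand volume. For the linear consensus model of an islanded AC microgrid with at least four generators, the result is a necessary and sufficient condition, in closed form for link-wise attacks on frequency. In particular, error bounds that vanish with the coupling gain cannot hold for all bounded attacks.

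**Index Terms.** AC microgrids, auxiliary layer, Cheeger constant, fundamental limits, resilient control.

## I. Introduction

Secondary control of an islanded microgrid depends on data exchanged among distributed generators (DGs), and false data injection (FDI) can corrupt these data. Gusrialdi, Qu and Simaan [2] proposed to protect a cooperative system by coupling it to a hidden network of virtual nodes. The idea has since been applied to microgrids [1], [3] and to event-triggered consensus [4]. Vaishnav, Jain and Sharma [1] use it for both frequency restoration and power sharing. They state error bounds proportional to $(1+\beta^2)^{-1/2}$, where $\beta$ is the inter-layer gain.

These works give sufficient conditions for particular couplings. Attack gains of fixed consensus networks are also well understood [5]. Neither line of work says what the *best* auxiliary layer can do. It has therefore been unclear whether a designer should invest in gain, more virtual nodes, nonlinear couplings or secret switching. To our knowledge, no necessary and sufficient condition for an auxiliary layer to meet a given tolerance has been published.

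This paper gives such a condition. Call $\operatorname{tr}H$ the *dissipation* of the layer. It is compared with the *escape rate* $h(\Omega)$ of the tolerance set $\Omega$, the least worst-case outward flux per unit volume among subsets of $\Omega$. The contributions are as follows.

i) If $\operatorname{tr}H<h(\Omega)$, no continuously differentiable coupling confines the error, with bounded states, from a set of initial states of positive measure (Theorem 1). The attack is memoryless and uses no knowledge of the couplings or the auxiliary state.

ii) If $\operatorname{tr}H>h(\Omega)$, periodic couplings on any connected wiring confine the error in a prescribed time from a given bounded set (Theorem 2). Here $\Omega$ is convex, the error has dimension at least three, and the nominal field, which may be nonlinear, has nonpositive divergence at its equilibrium.

iii) For the linear microgrid model of [1] with at least four DGs, the two results yield the optimal tolerances (Theorem 3). In the power loop, a layer with $m$ times the dissipation of the control layer can withstand attackers of $\mathcal L_2$ gain below $m+1$, but not above it (Theorem 4).

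It follows that the bounds in [1, Theorems 1 and 2] fail for large $\beta$ on the bounded attack class assumed there. They remain valid for attacks that converge to constants. Section VI locates the discrepancy.

The proofs use several known ideas. Trace criteria govern stabilization by vibration and by rotation [6], [7]. Volume arguments underlie nonlinear Bode integrals and data-rate bounds [8]–[10]. Lemma 1 is a version of continuous max-flow min-cut duality [11], [12]. Lemma 4 follows the generation of divergence-free fields by shears [13]. Lemma 5 is Lie bracket approximation [14], [15], made uniform over attacks; brackets were used to distribute algorithms over graphs in [16]. The new point is that these tools meet at one threshold, with the attacker playing a maximal flow and the defender a minimal cut.

Section II formulates the problem. Sections III and IV prove the two directions, Section V applies them to the microgrid, and Section VI treats a four-DG example.

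### A. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\mathbf e_i$ is a coordinate vector. A *domain* $K\subset\mathbb R^n$ is a nonempty compact $n$-dimensional submanifold with smooth boundary. Its volume is $|K|$ and its outward normal is $\nu$. The bracket of two vector fields is $[P,R]=DR\,P-DP\,R$.

The $N$ DGs communicate over a connected undirected graph with edge set $\mathcal E$, degrees $\deg_i$ and Laplacian $L$. The pinning matrix is $G=\operatorname{diag}(g_i)\ne0$, with $g_i\in\{0,1\}$.

### B. Secondary Control with an Auxiliary Layer

In the model of [1], each secondary loop has error dynamics

$$\dot x=-Ax+\beta Az+Ld,\qquad \dot z=-Az-\beta Ax, \tag{1}$$

up to the sign of $z$, where $d$ is the attack.

- In the *frequency loop*, $x=\omega-\omega^*\mathbf 1$, $A=L+G$, and the error dimension is $n=N$.
- In the *power loop*, $x$ is the deviation of the droop-weighted powers from their conserved mean. The system is restricted to $\mathbf 1^\perp$, with $A=L$ and $n=N-1$.

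## II. System Description and Problem Statement

### A. System Description

We keep the architecture of (1) and free the couplings:

$$\dot x=f(x)+\kappa(t,z)+w,\qquad \dot z=-Hz+\gamma(t,x). \tag{2}$$

Here $x\in\mathbb R^n$, $z\in\mathbb R^{n_z}$ with $n_z\ge1$, $f$ is smooth and $-H$ is Hurwitz. As in [1], the coupling signals are not attacked.

**Assumption 1.** The attack $w$ is a measurable signal with values in a compact convex set $W\ni0$. The tolerance set $\Omega\subset\mathbb R^n$ is nonempty, bounded and open.

A guarantee for all such signals covers every feedback attack, including attacks that observe $z$.

The negative results hold for the larger class

$$\dot x=f(x)+u(t,x,z)+w,\qquad \dot z=v(t,x,z). \tag{3}$$

The maps $u,v$ and their state Jacobians are continuous, apart from jumps at finitely many times in each bounded interval. Such a layer has *dissipation at most $\delta$* if

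$$\operatorname{div}_xu+\operatorname{div}_zv\ge-\delta .$$

Every layer (2) with this regularity satisfies the inequality with $\delta=\operatorname{tr}H$, whatever $\kappa$ and $\gamma$ are.

The positive result uses a smaller class. Fix nonzero *ports* $a_i$ spanning $\mathbb R^n$ and $b_j$ spanning $\mathbb R^{n_z}$. A *wiring* is a connected bipartite graph $\mathcal R$ on these two families. Couplings are *wired* if

$$\kappa=\sum_{(i,j)\in\mathcal R}a_i\,\phi_{ij}(t,b_j^Tz),\qquad \gamma=\sum_{(i,j)\in\mathcal R}b_j\,\psi_{ij}(t,a_i^Tx). \tag{4}$$

The scalar functions $\phi_{ij},\psi_{ij}$ are polynomials in their second argument, with no constant term and with coefficients piecewise smooth in $t$.

For the microgrid, take a port $\mathbf e_i-\mathbf e_j$ for each link. In the frequency loop, add a port $\mathbf e_i$ for each pinned DG. Use the same ports in every auxiliary copy of the network, and wire a control port to an auxiliary port when they share a DG. This wiring is connected, and each wire involves one DG and at most two of its neighbors. Only pinned DGs need $\omega^*$, and the mean in the power loop is conserved. The couplings in (1) are wired.

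### B. Problem Statement

A layer *confines the error to $\Omega$ from a set $C$* if there is a compact $Q\subset\Omega$ with the following property: for every initial state in $C$ and every attack, the solution is bounded on $[0,\infty)$ and $x(t)\in Q$ for all large $t$. We ask:

- **(P1)** For which $H$ do confining couplings exist?
- **(P2)** Can they be local, and preserve exact convergence without attack?
- **(P3)** What are the best frequency and power-sharing tolerances?

Let $\sigma(p)=\max_{w\in W}p^Tw$. Define the worst-case flux out of a domain and the escape rate by

$$\Phi(K)=\int_{\partial K}\big(\nu^Tf+\sigma(\nu)\big),\qquad h(\Omega)=\inf_{K\subset\Omega}\frac{\Phi(K)}{|K|}, \tag{5}$$

where the infimum is over domains. It is finite because $\sigma\ge0$ and $\operatorname{div}f$ is bounded on $\Omega$.

## III. A Universal Attack Below the Threshold

**Theorem 1 (Necessary dissipation).** *Let Assumption 1 hold, let $\delta<h(\Omega)$, and let $Q\subset\Omega$ be compact. There is a smooth map $w^\star:\mathbb R^n\to W$ with the following property. For every layer (3) of dissipation at most $\delta$ and almost every initial state, the solution under $w=w^\star(x)$ is either unbounded or satisfies*

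$$\liminf_{t\to\infty}\frac1t\,\big|\{s\in[0,t]:x(s)\notin Q\}\big|>0 .$$

*Hence no such layer confines the error to $\Omega$ from a set of positive measure.*

The proof needs two lemmas. The first produces an attack that expands volume throughout $Q$.

**Lemma 1.** *For every $c<h(\Omega)$ there is a smooth $w^\star:\mathbb R^n\to W$ with $\operatorname{div}(f+w^\star)>c$ on $Q$.*

*Proof.* Let $\mathcal W$ be the convex set of smooth maps $\mathbb R^n\to W$, and suppose the claim fails. Then the convex set $\{\operatorname{div}(f+w)|_Q-c:w\in\mathcal W\}$ misses the open cone of strictly positive functions in $C(Q)$. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $Q$ such that

$$\int\operatorname{div}(f+w)\,d\mu\le c\qquad\text{for all }w\in\mathcal W. \tag{6}$$

Fix $0<\eta<h(\Omega)-c$. Take an even, nonnegative mollifier $\rho$ so narrow that $p=\rho*\mu$ is supported in $\Omega$ and $\int p\operatorname{div}f\le\int\operatorname{div}f\,d\mu+\eta$. Since $W$ is convex, $\rho*w\in\mathcal W$. Applying (6) to $\rho*w$ and integrating by parts gives

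$$\int(f+w)^T(-\nabla p)=\int p\operatorname{div}(f+w)\le c+\eta .$$

By a fine partition of unity, $w^T(-\nabla p)$ can be made uniformly close to $\sigma(-\nabla p)$ with $w\in\mathcal W$. Therefore

$$\int\big(-f^T\nabla p+\sigma(-\nabla p)\big)\le c+\eta. \tag{7}$$

By Sard's theorem, $K_s=\{p\ge s\}$ is a domain in $\Omega$ for almost every $s\in(0,\max p)$, with normal $-\nabla p/\|\nabla p\|$. By the coarea formula, the left side of (7) equals

$$\int_0^{\max p}\Phi(K_s)\,ds\ \ge\ h(\Omega)\int_0^{\max p}|K_s|\,ds=h(\Omega).$$

This contradicts the choice of $\eta$. ∎

**Lemma 2.** *Apply any smooth feedback $w(x)$ to a layer (3) of dissipation at most $\delta$. For almost every initial state whose solution is bounded,*

$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{div}(f+w)(x(s))\,ds\le\delta. \tag{8}$$

*Proof.* Let $E_R$ be the closed set of initial states whose solutions stay in the closed ball $B_R\subset\mathbb R^{n+n_z}$. Let $J_t$ be the Jacobian determinant of the flow from time $0$ to time $t$. Liouville's formula gives

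$$\log J_t\ge\int_0^t\operatorname{div}(f+w)(x(s))\,ds-\delta t .$$

The flow is injective and maps $E_R$ into $B_R$, so $\int_{E_R}J_t\le|B_R|$. Thus $\sum_{l\ge1}l^{-2}J_l$ is integrable on $E_R$, and $J_l=O(l^2)$ almost everywhere on $E_R$. This proves (8) along integer times. The integrand in (8) is bounded on $B_R$, so (8) holds along real times too. Take the union over integer $R$. ∎

*Proof of Theorem 1.* Choose $c\in(\delta,h(\Omega))$ and take $w^\star$ from Lemma 1. Along a bounded solution, $\operatorname{div}(f+w^\star)\ge c$ while $x\in Q$. At all other times it is at least $c-M$, for some $M>0$. By (8), the lower density of those other times is at least $(c-\delta)/M$ for almost every such solution. The last assertion follows because $w^\star(x(t))$ is an admissible signal. ∎

**Remark 1.** The attack is fixed before the layer is chosen, and it never reads $z$. The theorem applies to each realization of a randomly switched layer, so keeping the switching secret does not help.

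## IV. Distributed Resilient Control Above the Threshold

**Assumption 2.** We have $n\ge3$, the set $\Omega$ is convex and contains $0$, $f(0)=0$, and $\operatorname{div}f(0)\le0$.

The last condition holds whenever the origin is a stable equilibrium of $f$.

**Theorem 2 (Sufficient dissipation).** *Let Assumptions 1 and 2 hold, fix a wiring, and let $-H$ be Hurwitz with $\operatorname{tr}H>h(\Omega)$. For every bounded set $C$ and every $\tau>0$, there are a compact $Q\subset\Omega$ and time-periodic wired couplings such that all solutions of (2) starting in $C$ at time $0$ satisfy:*

*a) under every attack, the solution is bounded and $x(t)\in Q$ for all $t\ge\tau$;*

*b) if $w\equiv0$, then $(x,z)\to0$ exponentially.*

In this section $\delta=\operatorname{tr}H>0$ and $\xi=(x,z)$. We first find a centralized feedback that protects a domain while contracting volume at a rate below $\delta$. We then reproduce it with wired couplings.

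**Lemma 3.** *Under the hypotheses of Theorem 2, there are a domain $K\subset\Omega$ with $0$ in its interior and a polynomial field $k$ with $k(0)=0$ such that*

*i) $\nu^T(f+k)+\sigma(\nu)<0$ on $\partial K$;*

*ii) $\operatorname{div}k>-\delta$ on $K$;*

*iii) the symmetric part of $D(f+k)(0)$ is negative definite.*

*Proof.* Choose a domain $K\subset\Omega$ with $\Phi(K)<\delta|K|$. One of its components satisfies the same inequality, so take $K$ connected. After a small translation, $0\notin\partial K$.

If $0\notin K$, we attach a thin finger. Let $p$ be a point of $K$ nearest to $0$. Use orthonormal coordinates $(y',y_n)$ centered at $p$, in which the origin is $(0,\|p\|)$. Near $p$, the domain is a subgraph $y_n\le\zeta(y')$. Replace $\zeta$ by

$$\zeta(y')+(\|p\|+r)\chi(y'/r),$$

where $\chi$ is a smooth bump function with $0\le\chi\le1=\chi(0)$. The finger lies within $O(r)$ of the segment $[p,0]$, which is contained in $\Omega$ and meets $K$ only at $p$. For small $r$, the result is a connected domain in $\Omega$ with $0$ in its interior. The changes in $\Phi(K)$ and $|K|$ are $O(r^{n-2})$. As $n\ge3$, the inequality $\Phi(K)<\delta|K|$ survives.

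Pick $c\in(0,\delta)$ with $\Phi(K)<c|K|$. Pick a smooth function $\theta>\nu^Tf+\sigma(\nu)$ on $\partial K$ with $\int_{\partial K}\theta=c|K|$. The Neumann problem

$$\Delta\varphi=-c\ \text{ in }K,\qquad \partial_\nu\varphi=-\theta\ \text{ on }\partial K$$

has compatible data on a connected domain, so it has a solution smooth up to the boundary. The field $k_0=\nabla\varphi$ satisfies i) and ii).

To correct $k_0$ at the origin, put

$$\alpha_0=\frac{c-\operatorname{div}f(0)}{n}>0,\qquad q=-k_0(0),\qquad M=-\alpha_0I-D(f+k_0)(0).$$

Then $\operatorname{tr}M=0$. The skew-symmetric matrix field

$$S(x)=\frac{qx^T-xq^T}{n-1}+\frac{Mxx^T-x(Mx)^T}{n}$$

has row-wise divergence $q+Mx$. Multiply $S$ by a cutoff that equals $1$ near $0$ and is supported in the interior of $K$. By skew symmetry, the row-wise divergence of the product is a divergence-free field. Adding it to $k_0$ preserves i) and ii), and gives a field $k_1$ with $k_1(0)=0$ and $D(f+k_1)(0)=-\alpha_0I$.

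Conditions i)–iii) are open in $C^1(K)$. Approximate $k_1$ there by a polynomial field, and subtract its value at $0$. ∎

Call the fields $((b_j^Tz)^la_i,\,0)$ and $(0,\,(a_i^Tx)^lb_j)$, for $(i,j)\in\mathcal R$ and $l\ge1$, *elementary*. Wired couplings are their finite combinations with piecewise smooth coefficients. Let $\mathfrak g$ be the Lie algebra they generate.

**Lemma 4.** *For every polynomial field $k$ with $k(0)=0$, the algebra $\mathfrak g$ contains*

$$Y_k(x,z)=\Big(k(x),\ -\frac{\operatorname{div}k(x)}{\delta}\,Hz\Big). \tag{9}$$

*Proof.* Regard the ports as vectors in $\mathbb R^{n+n_z}$, and identify linear fields with matrices. Two wired ports $v,v'$ are orthogonal, and $\mathfrak g$ contains $vv'^T$ and $v'v^T$. For a subspace $U$, let $\mathfrak{sl}(U)$ denote the traceless maps of $U$, extended by zero on $U^\perp$.

We first show that $\mathfrak g$ contains all traceless matrices. List the ports so that each one after the first is wired to an earlier one. The first two generate $\mathfrak{sl}$ of their span. Suppose $\mathfrak{sl}(U)\subset\mathfrak g$, where $U$ is the span of the ports listed so far, and let the next port $v$ be wired to $v'\in U$.

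Write $v=y+s$ with $y\in U$ and $s\perp U$. If $s=0$, there is nothing to add. Otherwise, $v'\perp y$, so $v'y^T$ and $yv'^T$ lie in $\mathfrak{sl}(U)$. Subtracting them shows that $v's^T,sv'^T\in\mathfrak g$. Brackets with $\mathfrak{sl}(U)$ then give $y's^T$ and $sy'^T$ for every $y'\in U$. The commutator of $v's^T$ and $sv'^T$ is $\|s\|^2v'v'^T-\|v'\|^2ss^T$. Together with $\mathfrak{sl}(U)$, these matrices span $\mathfrak{sl}(U+\mathbb Rs)$, which completes the induction.

Next, the homogeneous fields of degree $l$ in $\mathfrak g$ form a finite-dimensional space. It is invariant under brackets with traceless matrices and hence, by exponentiation, under rotations. It contains a field $(v^T\xi)^lv'$ with $v,v'$ orthonormal, so it contains every field of this form. Powers of linear forms span the polynomials. Thus $\mathfrak g$ contains $(0,\pi(x)b)$ for every $b\in\mathbb R^{n_z}$ and every polynomial $\pi$ with $\pi(0)=0$.

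In particular, $\mathfrak g$ contains $P_{ij}=(0,\,k_i(x)H\mathbf e_j/\delta)$ and $R_{ij}=(z_j\mathbf e_i,\,0)$. Their bracket is

$$[P_{ij},R_{ij}]=\delta^{-1}\big(H_{jj}k_i\,\mathbf e_i,\ -(\partial_ik_i)\,z_jH\mathbf e_j\big).$$

Summing over $i$ and $j$ gives $Y_k$. ∎

**Lemma 5.** *Let $Y(t,\xi)$ be a finite combination of fields in $\mathfrak g$, with piecewise smooth coefficients on $[0,T]$. Suppose that the solutions $\bar\xi$ of*

$$\dot\xi=(f(x)+w,\,-Hz)+Y(t,\xi) \tag{10}$$

*from a compact set $C$ stay in one bounded set on $[0,T]$, for all attacks. Then, for every $\eta>0$, the field $Y$ can be replaced by a wired coupling whose solution $\xi$, for the same initial state in $C$ and the same attack, satisfies*

$$\max_{t\le T}\|\xi(t)-\bar\xi(t)\|\le\eta\,\big(\|\xi(0)\|+\|w\|_\infty\big). \tag{11}$$

*Proof.* Expand $Y$ in iterated brackets of elementary fields. It suffices to remove one bracket operation with arbitrarily small error (11). The new solutions then again stay in one bounded set, and the step can be repeated finitely many times.

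Replace a term $c(t)[P,R]$ by $\varepsilon^{-1}V(t,t/\varepsilon^2,\xi)$, where

$$V(t,\vartheta,\xi)=2c(t)\cos\vartheta\,P(\xi)+\sin\vartheta\,R(\xi).$$

Let $V_1=2c\sin\vartheta\,P-\cos\vartheta\,R$, so that $\partial_\vartheta V_1=V$. The mean of $-DV_1\,V$ over $\vartheta$ is $c[P,R]$. Hence

$$V_2=\int_0^\vartheta\big(-DV_1\,V-c[P,R]\big)\,d\vartheta'$$

is periodic in $\vartheta$. All these fields vanish at $\xi=0$, as does $(f(x),-Hz)$. While $\|\xi-\bar\xi\|\le1$, differentiation along the new solution gives

$$\varepsilon^{-1}V=c[P,R]+\frac{d}{dt}\big(\varepsilon V_1+\varepsilon^2V_2\big)+O\big(\varepsilon(\|\xi\|+\|w\|)\big) \tag{12}$$

on each smooth piece. The attack is never differentiated, so the constant is uniform over attacks.

Put $r=\|\xi(0)\|+\|w\|_\infty$ and $E(t)=\max_{s\le t}\|\xi(s)-\bar\xi(s)\|$. Gronwall's inequality gives $\|\bar\xi\|=O(r)$. Also $V_1,V_2=O(\|\xi\|)$. Integrating (12) over the finitely many pieces therefore yields

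$$E(t)\le c_1\int_0^tE(s)\,ds+c_2\varepsilon\,\big(E(t)+r\big),$$

with $c_1,c_2$ independent of $\varepsilon$, the initial state and the attack. For small $\varepsilon$, Gronwall's inequality gives $E=O(\varepsilon r)$. Since $r$ is bounded, $E$ never reaches $1$, and the estimate holds on all of $[0,T]$. ∎

*Proof of Theorem 2.* Enlarge $C$ to $\{\|x\|\le R,\ \|z\|\le R\}$, with $R$ so large that $\|x\|<R$ on $\Omega$. Take $K$ and $k$ from Lemma 3. Let $Q_r$ be the closed $r$-neighborhood of the convex hull of $K$, and fix $\eta\in(0,R/2)$ with $Q_{3\eta}\subset\Omega$. By iii), there is an open ball $\|x\|<r_0$ inside $K$ on which $x^T(f+k)\le0$.

Define $\hat k(t,x)=-\alpha x$ for $t<\tau$ and $\hat k(t,x)=k(x)$ for $\tau\le t\le T$. The constants $\alpha$ and $T$ are chosen below. With $Y=Y_{\hat k}$, system (10) becomes

$$\dot x=f(x)+\hat k(t,x)+w,\qquad \dot z=-\Big(1+\frac{\operatorname{div}\hat k}{\delta}\Big)Hz. \tag{13}$$

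*Choice of $\alpha$.* Let $\Lambda$ be a Lipschitz constant of $f$ on $\|x\|\le R$, and put $M_0=\Lambda R+\max_{w\in W}\|w\|$. For $\alpha>M_0/R$, this ball is invariant on $[0,\tau]$, and there

$$\|x(t)-e^{-\alpha t}x(0)\|\le M_0/\alpha .$$

Take $\alpha$ so large that

$$M_0/\alpha\le\eta,\qquad e^{-\alpha\tau}R+M_0/\alpha<r_0,\qquad e^{(\Lambda-\alpha)\tau}\le\tfrac12 .$$

Solutions of (13) from $C$ then have three properties.

1. We have $\|x(\tau)\|<r_0$, and by i), $x(t)\in K$ on $[\tau,T]$.
2. If $x(0)\in Q_\eta$, then $x(t)\in Q_{2\eta}$ on $[0,T]$, because $Q_\eta$ is convex and contains $0$.
3. If $w\equiv0$, then $\|x(T)\|\le\|x(\tau)\|\le\|x(0)\|/2$.

*Choice of $T$.* We have $z(t)=e^{-s(t)H}z(0)$, where $s(0)=0$ and $\dot s=1+\operatorname{div}\hat k/\delta$. On $[0,\tau]$, $\dot s$ equals the constant $1-\alpha n/\delta$. On $[\tau,T]$, ii) bounds $\dot s$ below by a positive constant. Since $-H$ is Hurwitz, a large $T$ gives $\|z(T)\|\le\|z(0)\|/2$ for every attack. All these solutions stay in one bounded set on $[0,T]$.

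*Realization.* By Lemmas 4 and 5, a wired coupling reproduces (13) on $[0,T]$ with error at most $\eta/2$, and with error at most $\|\xi(0)\|/4$ when $w\equiv0$. Extend it with period $T$.

Every actual solution from $C$ has $x(t)\in Q_\eta$ on $[\tau,T]$ and $\|z(T)\|\le R/2+\eta<R$. It therefore starts the next period in $C$, with $x\in Q_\eta$. By property 2 and induction, it is bounded and $x(t)\in Q_{3\eta}$ for all $t\ge\tau$. This proves a).

Without attack, $\|\xi\|$ shrinks by a factor of at least $4/3$ over each period, and grows by at most a fixed factor within a period. This proves b). ∎

**Remark 2.** System (13) shows the mechanism behind the threshold. Each unit of volume contraction given to the control layer is taken from the auxiliary layer, which has $\operatorname{tr}H$ units to give. For fixed $\operatorname{tr}H$, the number of auxiliary states and the choice of wiring do not affect the threshold.

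**Remark 3.** Part a) can also be achieved when an injection $w_z$ of known bound is added to $\dot z$. Use the couplings $\kappa(t,z/s)$ and $s\gamma(t,x)$ with $s\ge1$. Then $z/s$ obeys the original equations with injection $w_z/s$. For large $s$, this adds at most $\eta/2$ to the error over one period, and the proof of a) needs only a total error of $\eta$.

## V. Optimal Frequency and Power-Sharing Tolerances

### A. Bounded Attacks

For $f(x)=-Ax$, the divergence theorem gives $h(\Omega)=\mathrm{Ch}_W(\Omega)-\operatorname{tr}A$, where

$$\mathrm{Ch}_W(\Omega)=\inf_{K\subset\Omega}\frac1{|K|}\int_{\partial K}\sigma(\nu)$$

is an anisotropic Cheeger constant. It satisfies $\mathrm{Ch}_W(s\Omega)=\mathrm{Ch}_W(\Omega)/s$. Call $\Omega$ *attainable* if, for every bounded $C$, some wired coupling confines the error to $\Omega$ from $C$.

**Theorem 3 (Optimal tolerances).** *Consider either microgrid loop with $N\ge4$, a Hurwitz matrix $-H$ and a wiring. Let Assumption 1 hold, with $\Omega$ convex and containing $0$. Then $\Omega$ is attainable if and only if*

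$$\mathrm{Ch}_W(\Omega)<\operatorname{tr}A+\operatorname{tr}H. \tag{14}$$

*If (14) fails, no layer (3) of dissipation at most $\operatorname{tr}H$ confines the error from a set of positive measure. For $m$ auxiliary copies, $H=I_m\otimes A$, the following hold.*

*a) Suppose each frequency value received over a control link can be offset by at most $\bar d$. The tolerances $|\omega_i-\omega^*|<\epsilon_i$ are attainable if and only if*

$$\bar d\sum_{i=1}^N\frac{\deg_i}{\epsilon_i}<(m+1)\Big(2|\mathcal E|+\sum_{i=1}^Ng_i\Big). \tag{15}$$

*b) Suppose $w=Ld$ with $\|d\|\le\bar D$, as in [1]. In either loop, $\|x\|<\epsilon$ is attainable if and only if $\epsilon$ exceeds*

$$\epsilon^\star=\frac{\mathrm{Ch}_W(\{\|x\|<1\})}{(m+1)\operatorname{tr}A},$$

*and*

$$\frac{\bar D\operatorname{tr}L}{(m+1)\operatorname{tr}A}\le\epsilon^\star\le\frac{\bar D\sqrt{n\operatorname{tr}L^2}}{(m+1)\operatorname{tr}A}. \tag{16}$$

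*Proof.* Sufficiency of (14) is Theorem 2. Conversely, suppose a layer confines the error to a compact $Q\subset\Omega$ from a set of positive measure. Then $Q\subset s\Omega$ for some $s<1$. Theorem 1, applied to $s\Omega$, gives $\mathrm{Ch}_W(\Omega)\le s(\operatorname{tr}A+\operatorname{tr}H)$, which implies (14).

To evaluate the constant, note that if a field $w(x)$ takes values in $W$ on $\Omega$ and has constant divergence $c$, then

$$\int_{\partial K}\sigma(\nu)\ge\int_{\partial K}\nu^Tw=c|K|,$$

so $\mathrm{Ch}_W(\Omega)\ge c$.

In a), $W=\prod_i[-D_i,D_i]$ with $D_i=\bar d\deg_i$. The field $w_i=D_ix_i/\epsilon_i$ gives the lower bound $\sum_iD_i/\epsilon_i$. The box $\Omega$ itself has this ratio of flux to volume. Rounding its edges from inside shows that $\mathrm{Ch}_W(\Omega)=\sum_iD_i/\epsilon_i$, which gives (15).

In b), the field $w=\bar DLx$ on the unit ball gives the lower bound. For the upper bound, take balls with radius tending to $1$. With $\nu$ uniform on the unit sphere,

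$$\mathrm{Ch}_W\le n\bar D\,\mathbb E\|L\nu\|\le\bar D\sqrt{n\operatorname{tr}L^2}. \tag{17}$$

This proves (16). ∎

**Remark 4.** On a regular graph of degree $r$, the two sides of (16) differ by a factor of at most $\sqrt{1+1/r}$, however poorly connected the graph is. In the power loop the lower bound is $\bar D/(m+1)$ on every graph, and it is exact on complete graphs.

### B. Attacks of Finite Gain

The works [1], [2] also consider attackers with finite $\mathcal L_2$ gain. Say that an attack has *gain $\Gamma$* if $\|d\|_{\mathcal L_2[0,t]}\le\Gamma\|x\|_{\mathcal L_2[0,t]}+c$ for some $c$ and all $t$. In the power loop, the threshold for this class is reached by an explicit time-invariant design.

Let $\mathrm j=\sqrt{-1}$. For $l=0,\dots,m$, put $\mu_l=l-m/2$, and let $v_l\in\mathbb C^{m+1}$ have entries

$$(v_l)_r=(m+1)^{-1/2}e^{2\pi\mathrm j\mu_lr/(m+1)},\qquad r=0,\dots,m .$$

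These vectors are orthonormal, and $v_{m-l}=\bar v_l$. Hence $S_m=\sum_l\mathrm j\mu_lv_lv_l^*$ is real and skew-symmetric. With $\xi=(x,z_1,\dots,z_m)\in(\mathbf 1^\perp)^{m+1}$, consider

$$\dot\xi=\big((\beta S_m-I)\otimes L\big)\xi+\mathbf e_0\otimes Ld. \tag{18}$$

This layer has the form (2), with $\operatorname{tr}H=m\operatorname{tr}L$, and uses only neighbor communication. For $m=1$ it is (1) with gain $\beta/2$.

**Theorem 4 (Finite-gain threshold).** *Consider the power loop on any connected graph with $N\ge2$, with $w=Ld$.*

*a) If $\Gamma>m+1$, the attack $d=\Gamma x$ makes almost every solution unbounded, for every layer (3) of dissipation at most $m\operatorname{tr}L$.*

*b) If $\Gamma<m+1$, choose $\beta>0$ with $\Gamma\big(\frac1{m+1}+\frac2\beta\big)<1$. Then every solution of (18) under an attack of gain $\Gamma$ converges to zero.*

*Proof.* In a), $\operatorname{div}(f+w)=(\Gamma-1)\operatorname{tr}L>m\operatorname{tr}L$, so the claim follows from Lemma 2.

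In b), the system matrix is Hurwitz. For an eigenvalue $\lambda>0$ of $L$, the transfer function from the corresponding component of $d$ to that of $x$ is

$$\frac1{m+1}\sum_{l=0}^m\frac1{s/\lambda+1-\mathrm j\beta\mu_l}.$$

For imaginary $s$, the term with the nearest pole has modulus at most $1$. Every other term has modulus at most $2/\beta$. The $\mathcal L_2$ gain from $d$ to $x$ is thus at most $\frac1{m+1}+\frac2\beta$. The small-gain inequality gives $d\in\mathcal L_2$, and the state of a Hurwitz system with an $\mathcal L_2$ input tends to zero. ∎

## VI. Case Study

The test system of [1] is a ring of four DGs, with one pinned DG and one auxiliary copy. The nonzero eigenvalues of $L$ are $2,2,4$, so $\operatorname{tr}L=8$ and $\operatorname{tr}(L+G)=9$. In the power loop, the middle term of (17) is

$$3\bar D\int_0^1\sqrt{4+12s^2}\,ds=\big(6+\sqrt3\ln(2+\sqrt3)\big)\bar D<8.282\,\bar D .$$

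Theorems 3 and 4 give the following thresholds.

| Loop | Attack | Threshold |
|---|---|---|
| Frequency | link offsets up to $\bar d$ | common per-DG tolerance $4\bar d/9$ |
| Frequency | $\lVert d\rVert\le\bar D$ | $0.444\,\bar D\le\epsilon^\star\le0.545\,\bar D$ |
| Power | $\lVert d\rVert\le\bar D$ | $0.5\,\bar D\le\epsilon^\star\le0.518\,\bar D$ |
| Power | finite gain | $\Gamma=2$ |

The power bound stated in [1] is $2\bar D/\sqrt{1+\beta^2}$, which falls below $\bar D/2$ once $\beta>\sqrt{15}$. The failure can be checked directly. Take a unit vector $v$ with $Lv=\lambda v$ and $\lambda>0$. In (1), the attack $d=\bar D\cos(\beta\lambda t)v$ produces a steady oscillation of amplitude

$$\bar D\sqrt{\frac{1+\beta^2}{1+4\beta^2}}>\frac{\bar D}2 .$$

The proofs in [1] replace a time-varying attack by a constant one with the same bound, and this step misses the resonance. Theorem 1 shows that no continuously differentiable redesign of the couplings restores the stated bound while $H$ stays fixed.

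Increasing $H$ does help. By (14), with $H=\alpha L$, a power tolerance of $0.05\,\bar D$ requires $\alpha>19$, and $\alpha=20$ suffices.

## VII. Conclusion

This paper identified dissipation as the resource that sets the resilience of an auxiliary layer against bounded injections. Below the escape rate of the tolerance set, a memoryless attack defeats all continuously differentiable couplings. Above it, under Assumption 2, local periodic couplings succeed from any given bounded set of initial states. For the linear microgrid loops with at least four DGs, the condition is necessary and sufficient.

The couplings of Theorem 2 establish the limit but are not a practical design: they are computed from the full model and may need large amplitudes and high frequencies. Sampled or discontinuous layers lie outside Theorem 1, and the case $\operatorname{tr}H=h(\Omega)$ is not settled for nonlinear $f$. It also remains open how closely time-invariant couplings can approach the threshold for bounded attacks.
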